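# Discharging Vertices at Random: Tight Bounds for Cost Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze the cost-scaling push/relabel method for minimum-cost circulations when the vertex to be discharged is chosen uniformly at random. On networks with $n$ vertices and $m$ arcs, the worst-case expected time for one refinement is $\Theta(\min\{n^2m,\ n^3m^{1/3}\})$. On dense networks this is $\Theta(n^{11/3})$. The cube root arises because lumps of excess merge like coalescing random walks.

We also show that first-in, first-out selection takes $\Theta(n^2m)$ time per refinement in the worst case, even if the queue is reordered arbitrarily before each pass. This closes a gap left by Goldberg and Tarjan in 1987. For the maximum flow problem, random selection takes $O(n^{7/3}m^{1/3}(\log n)^{2/3})$ expected time. When the initial labels are exact distances, this is tight apart from the logarithmic factor.

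The results concern the basic methods, without heuristics such as global price updates. The lower bounds treat the order of the edge lists as part of the input.

## 1 Introduction

The *cost-scaling method* of Goldberg and Tarjan [11] finds a minimum-cost circulation by repeatedly calling a subroutine, *refine*, that halves an error parameter. The subroutine chooses a vertex with excess flow, *discharges* it, and continues until no excess remains. Any order of discharges is correct, but the running time depends on the *selection rule* that picks the next vertex. The book of Ahuja, Magnanti, and Orlin [1] gives background. Much faster algorithms are now known in theory [4,16], but cost scaling remains one of the two leading methods in practice [9,12,13].

Table 1 lists worst-case bounds for several rules, both for *refine* and for the push/relabel maximum flow algorithm [10] that it generalizes.

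| Selection rule | Maximum flow | One refinement |
|---|---|---|
| Arbitrary | $\Theta(n^2m)$ [6,10] | $O(n^2m)$ [11] |
| First-in, first-out | $O(n^3)$, tight [6,10] | $\Theta(n^2m)$ ∗ |
| Uniformly random | $n^{7/3}m^{1/3}$, within a factor $O((\log n)^{2/3})$ ∗ | $\Theta(\min\{n^2m,\ n^3m^{1/3}\})$ ∗ |
| Highest label; wave | $\Theta(n^2\sqrt m)$ [6] | $O(n^3)$ [11] |

Table 1: Running times under various selection rules. Starred bounds are proved in this paper. Bounds for the random rule are expectations, and its maximum flow lower bound assumes exact initial labels.

Our main question is what happens under the random rule. This rule needs no knowledge of the network. It also describes an asynchronous execution, of the kind proposed by Bertsekas [2], in which the vertices act instantaneously at the rings of independent Poisson clocks. We know of no earlier analysis of it beyond the bound that holds for every rule. Cheriyan and Hagerup [5] use randomness in a push/relabel algorithm, but they randomize the edge lists rather than the choice of vertex.

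The natural rule for comparison is first-in, first-out (FIFO), the usual choice in implementations. Goldberg and Tarjan showed that FIFO refinement makes $\Theta(n^3)$ passes over its queue in the worst case, and they left its running time between $\Omega(n^3)$ and $O(n^2m)$. We show that the upper bound is the truth. Thus on dense networks FIFO is worse than their wave rule by a factor of $n$, and worse than random selection by a factor of $n^{1/3}$. Shuffling the queue before each pass does not help. Our hard networks have integer costs of absolute value at most two and polynomially bounded capacities.

The exponents for the random rule have a short explanation. Only $O(nm)$ lumps of excess are ever created. When one lump follows another, the distance between them is an unbiased random walk, so they spend only about $\tau^2$ steps within distance $\tau$ before they merge. On the other hand, there is room for only $n/\tau$ lumps that are $\tau$ apart. An execution that lasts for time $T$ on the Poisson clocks should therefore perform about
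$$nm\tau^2+nT/\tau$$
discharges. For refinement $T$ is about $n^3$, and for maximum flow it is about $n^2$. The same cube root governs the density of coalescing particles on a line with steady input [7]; see also [3]. Here, however, the paths branch, join, and change in response to the random choices.

Section 2 contains definitions. Section 3 proves the upper bounds by means of a potential function that tolerates these changes. Sections 4 and 5 prove the lower bounds for refinement, and Section 6 proves the one for maximum flow.

## 2 Foundations

### 2.1 Refinement

We use the notation of [11]. A network is a symmetric directed graph without multiple arcs, with capacities $u$ and antisymmetric costs $c$. We assume $n\le m\le n^2$. A *pseudoflow* is an antisymmetric function $f\le u$ on the arcs. The *excess* of a vertex is its net inflow. A vertex with positive excess is *active*, and a negative excess is a *deficit*. An arc is *residual* if $u(v,w)-f(v,w)>0$. Given prices $p$, its *reduced cost* is $c(v,w)-p(v)+p(w)$. A residual arc of negative reduced cost is *admissible*.

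The input to *refine* is a number $\epsilon$, a circulation, and prices under which every residual arc has reduced cost at least $-\epsilon$. In the first call the prices are zero and $\epsilon$ is the largest absolute cost. The subroutine halves $\epsilon$, saturates all arcs of negative reduced cost, and then discharges active vertices until there are none.

Each vertex $v$ has a fixed list of its edges, one of which is *current*. A *discharge* of $v$ repeats the following step until $v$ becomes inactive or is relabeled.

- If the current arc is admissible, *push* as much excess through it as possible.
- Otherwise, *advance* to the next edge. If there is none, return to the first edge and *relabel* $v$, setting $p(v)$ to $\epsilon+\min\{p(w)+c(v,w)\}$, where the minimum is over residual arcs $(v,w)$.

The maximum flow algorithm [10] uses the same loop with zero costs and $\epsilon=1$. Its prices are integers, called *labels*. The source has label $n$, the sink has label $0$, and neither is ever considered active. The algorithm begins by saturating the arcs leaving the source. The other initial labels are *exact* if they are residual distances to the sink.

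**Lemma 2.1 ([10], [11, Sections 5 and 6])** *The following hold in a call of refine, and in the maximum flow algorithm, under any selection rule.*

1. *The admissible arcs form an acyclic graph, and only a relabeling can make an arc admissible.*
2. *There are $O(n^2)$ relabelings, $O(nm)$ saturating pushes and advances, and $O(n^2m)$ discharges.*
3. *Every push from a vertex uses the first admissible arc on its list.*
4. *In the maximum flow algorithm, labels never decrease and stay below $2n$.*

Let $N$ be the number of discharges. If a selection takes constant time, the running time is $\Omega(N)$ and $O(N+nm)$. Hence it suffices to estimate $N$.

### 2.2 Selection Rules and Clocks

A *pass rule* divides the execution into passes. In each pass it discharges once, in any order, exactly those vertices that were active when the pass began. FIFO is a pass rule.

The *random rule* chooses uniformly among the active vertices at every step. Equivalently, each vertex has an independent Poisson clock of rate one, and an active vertex is discharged when its clock rings. Let $T$ be the *duration* of the execution on these clocks. Let $A(t)$ be the number of active vertices at time $t$, and $A_i$ the number just before the $i$th discharge. A state with $A$ active vertices lasts for expected time $1/A$, so
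$$\mathbf E\,T=\mathbf E\sum_{i=1}^N \frac1{A_i},\qquad \mathbf E\,N=\mathbf E\int_0^T A(t)\,dt. \tag{1}$$

Let $P$ be a sequence of $|P|$ distinct vertices. Starting at time $t$, wait for the clock of the first vertex to ring, then for that of the second, and so on. Let $\theta(P,t)$ be the time at which this ends. The function $\theta(P,t)$ is nondecreasing in $t$. If $t$ is a fixed time or a stopping time, $\theta(P,t)-t$ is a sum of $|P|$ independent exponential variables of mean one.

**Lemma 2.2** *Fix a family of $L^{O(1)}$ such sequences, each of length $O(L)$, and let $\Delta=L^{3/5}$. With probability $1-o(1)$ as $L\to\infty$, every $P$ in the family and every $t\in[0,L^4]$ satisfy*
$$\bigl|\theta(P,t)-t-|P|\bigr|\le\Delta .$$

*Proof:* For fixed $P$ and $t$, Bernstein's inequality bounds the probability of a deviation above $\Delta-1$ by $\exp(-\Omega(L^{1/5}))$. Take a union bound over $P$ and integer $t$. Monotonicity gives the result for the remaining $t$. ∎

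## 3 An Upper Bound for Random Selection

In this section we bound the expected number of discharges in terms of the expected duration, and then we bound the duration. The first step is the same for refinement and for maximum flow.

### 3.1 Trails

Call a discharge *plain* if it consists of one nonsaturating push and nothing else. Otherwise call it *irregular*, and let its *weight* be one more than the number of pushes it performs. An irregular discharge contains a saturating push, an advance, or a relabeling, and it contains at most one nonsaturating push. By Lemma 2.1 the total weight is $O(nm)$.

For the analysis, we give each active vertex $v$ a *trail* $(v_1,\dots,v_l)$ with $v_l=v$, and possibly a *follower* $v_0$. Trails resemble the solid paths of dynamic trees [14]. We maintain three invariants.

1. The trails are vertex-disjoint and contain only vertices that are or have been active.
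2. A follower is an active vertex.
3. For $1\le i<l$, and also for $i=0$ if there is a follower, $(v_i,v_{i+1})$ is the current arc of $v_i$ and is admissible.

A vertex follows at most one vertex, since it has one current arc. By acyclicity it does not follow itself. A trail vertex has no deficit, so it is active after receiving flow. Initially every trail is a single vertex and there are no followers.

When flow enters a vertex $w$, we *cut at* $w$, as follows. If $w$ is on no trail, nothing happens. Suppose $w=v_i$ lies on the trail $(v_1,\dots,v_l)$. If $i=l$, we discard the trail. If $i<l$, we shorten it to $(v_{i+1},\dots,v_l)$ and make $w$ its follower, in place of any previous one.

The discharge of a vertex $v$ changes the trails in one of two ways.

*Plain discharge into $w$.* By acyclicity, $w$ is neither on the trail of $v$ nor its follower. Cut at $w$. If $w$ is now active, append it to the trail of $v$, which keeps its follower and becomes the trail of $w$. Otherwise discard the trail of $v$. Note that if $v$ was following a vertex $x$, then $w$ was the first vertex of the trail of $x$, so the cut removes exactly one vertex from that trail.

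*Irregular discharge.* Discard the trail of $v$. If $v$ was following $x$, then $x$ loses its follower. For each $w$ that receives flow, cut at $w$ and, if $w$ is active, give it the trail $(w)$ with no follower. If $v$ remains active, give it the trail $(v)$ with no follower.

Both updates preserve the invariants. A plain discharge changes no current arc and destroys no admissible arc. An irregular discharge affects only arcs incident to $v$, and afterwards Invariant 3 refers to no such arc.

**Lemma 3.1** *Under the random rule, for every integer $\tau\ge1$,*
$$\mathbf E\,N\le O(nm\tau^2)+(n/\tau)\,\mathbf E\,T .$$

*Proof:* Write $x_+=\max\{x,0\}$, and define
$$\varphi(l)=\tau^2-(\tau-l)_+^2,\qquad \psi(l)=\tau^2+(\tau-l)_+ .$$
A trail of $l$ vertices has potential $\varphi(l)$ if it has a follower and $\psi(l)$ otherwise. Let $\Phi$ be the sum of these potentials. The function $\varphi$ is nondecreasing and concave, and
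$$0=\varphi(0)\le\varphi\le\tau^2\le\psi\le2\tau^2.$$
In particular, a cut never increases $\Phi$.

For an active vertex $v$, let $\delta(v)$ be the sum of two terms. The first is the change in the potential of the trail of $v$ if its length grows by one. The second is $\varphi(l-1)-\varphi(l)$ if $v$ follows a vertex whose trail has length $l$, and zero if $v$ follows no vertex. Thus $\delta(v)\ge-2\tau^2$.

A plain discharge of $v$ changes $\Phi$ by at most $\delta(v)$. An irregular discharge of weight $k$ creates at most $k$ trails and deprives at most one trail of its follower. It therefore changes $\Phi$ by at most
$$2\tau^2(k+1)\le\delta(v)+6\tau^2k.$$

Now sum $\delta(v)$ over the $A$ active vertices, grouping the terms by trail. A trail of length $l$ contributes $\varphi(l+1)-2\varphi(l)+\varphi(l-1)$ if it has a follower, and $\psi(l+1)-\psi(l)$ otherwise. Both quantities are nonpositive, and both are at most $-1$ if $l<\tau$. The trails are disjoint, so at most $n/\tau$ of them have $l\ge\tau$. Hence the average of $\delta(v)$ is at most $-1+n/(\tau A)$.

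Initially $\Phi\le2\tau^2n$, and $\Phi$ is never negative. Summing the expected changes over all steps gives
$$0\le2\tau^2n+6\tau^2\cdot O(nm)-\mathbf E\,N+\frac n\tau\,\mathbf E\sum_{i=1}^N\frac1{A_i}.$$
The lemma follows from (1). ∎

### 3.2 The Duration

**Lemma 3.2** *The expected duration is $O(n^3)$ for refine and $O(n^2\log n)$ for the maximum flow algorithm.*

*Proof:* For *refine*, consider one of the $O(n^2)$ intervals between relabelings, and fix a topological order of the admissible graph at its start. The first active vertex in this order is discharged after expected time one. Either it is relabeled, or it and all earlier vertices stay inactive for the rest of the interval. Thus the interval has expected length at most $n$.

For maximum flow, let $H$ be the largest label of an active vertex. Only a relabeling can increase $H$, and by no more than the increase in the label. Hence $H$ changes $O(n^2)$ times. Divide time at these changes and at the relabelings. Within one of the resulting intervals no vertex of label $H$ receives flow. The interval therefore ends by the time every clock has rung, which takes expected time $O(\log n)$. ∎

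**Theorem 3.3** *Under the random rule, refine runs in $O(\min\{n^2m,\ n^3m^{1/3}\})$ expected time, and the maximum flow algorithm runs in $O(n^{7/3}m^{1/3}(\log n)^{2/3})$ expected time.*

*Proof:* Apply Lemmas 3.1 and 3.2 with $\tau=\lceil n/m^{1/3}\rceil$ and $\tau=\lceil(n^2\log n/m)^{1/3}\rceil$, respectively. The $O(n^2m)$ bound is part of Lemma 2.1. ∎

## 4 A Hard Network for Refinement

In this section we construct a network on which one large lump of excess, the *carrier*, makes $\Theta(n^2)$ laps of length $\Theta(n)$. In each lap it releases $K$ packets onto a path. As each packet reaches the end of this path, it breaks into $h$ units that are spread along a second path. The first path is hard for pass rules. The second receives a steady supply of well-separated units and is hard for the random rule.

Making one lump circle repeatedly is the idea of the example in the appendix of [11]. Saturating a bipartite graph alternately in both directions is familiar from maximum flow examples [6,15]. The difficulty is to combine these devices so that the small lumps never disturb the prices.

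### 4.1 The Network

The parameters are positive integers $L\ge10$, $K$, and $h$, with $d=Kh\le L$. Let $\sigma=\lfloor L/K\rfloor$ and $\tau=\lfloor L/h\rfloor$. Note that $\tau\ge K$.

The *spine* is a path made of the consecutive pieces
$$W_0,\ z_0,\ Y,\ W_1,\ z_1,\ B,\ W_2,\ z_2,\ X,\ W_3,\ z_3,\ W_4 .$$
Here the $z_i$ are single vertices, $Y=(y_1,\dots,y_{2L})$, $B=(b_1,\dots,b_L)$, and $X=(x_1,\dots,x_{2L})$. The *waiting paths* $W_0,\dots,W_3$ have $8L$ vertices each, and $W_4$ has $6L$. The ends of the spine are $v_{\rm first}$ and $v_{\rm last}$.

From each $z_i$ hangs a path $z_i=q_{i,0},q_{i,1},\dots,q_{i,L}$, called its *drain*. There are also vertices $a_1,\dots,a_{L+1}$.

We first specify the state that is to hold after the initialization of *refine*. All prices are zero and $\epsilon=1$. Table 2 lists the residual arcs. Their reverses have residual capacity zero.

| Arcs | Cost | Residual capacity |
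|---|---|---|
| Forward along the spine and down the drains | 1 | $L^7$ |
| $(z_3,a_j)$ and $(a_j,v_{\rm last})$ | 0 | $L^7$ |
| $(z_3,a_{L+1})$ and $(a_{L+1},v_{\rm first})$ | 0 | $L^7$ |
| *Gates* $(y_{L+(i-1)\tau+k},\,b_j)$ | 1 | 1 |
| *Gates* $(b_j,z_2)$ | 1 | $d$ |
| *Gates* $(x_{L+k\sigma},\,a_j)$ | 0 | $h$ |
| *Supply arcs* $(a_j,z_0)$ and $(a_{L+1},z_0)$ | 2 | $L^7$ |

Table 2: The residual arcs after initialization, where $1\le j\le L$, $1\le k\le K$, and $1\le i\le h$.

Every drain vertex, including each $z_i$, has deficit $L^2$. Each $b_j$ has deficit $d$, and $v_{\rm last}$ has deficit $L^6$. Each of $a_1,\dots,a_L$ has excess one. The remaining excess is at $a_{L+1}$ and forms the carrier. All other excess, including any that later splits off from the carrier, is called *payload*.

A spine vertex lists its edges in the following order, omitting those it does not have:

1. the gates leaving it;
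2. the edge to the next spine vertex;
3. the gates entering it or, for $z_3$, the edges to $a_1,\dots,a_{L+1}$ in this order;
4. the edge into its drain;
5. the edge to the previous spine vertex;
6. any others.

The gates entering $z_2$ are ordered by $j$. Those entering $b_j$ are ordered by $k$ and then by $i$. A vertex $a_j$ lists its gates first and its edge to an end of the spine next. A drain vertex off the spine lists its upward edge before its downward edge.

**Lemma 4.1** *This state arises in the first call of refine, starting from the zero circulation, on a network with $48L+5$ vertices, at most $108Ld$ arcs, costs in $\{0,\pm1,\pm2\}$, and integer capacities between $0$ and $L^7$.*

*Proof:* Let $g$ be the antisymmetric flow that sends all excess over the supply arcs to $z_0$, and from there along the spine and the drains to the deficits. It sends flow only over arcs of positive cost, and at most $2L^6$ units over each. Define the capacity of every arc to be its specified residual capacity minus $g$. These capacities are nonnegative, so the zero circulation is feasible.

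The largest cost is two, so the first call halves $\epsilon$ to one. Saturating the arcs of negative cost produces the pseudoflow $-g$, which is the specified state. There are at most $51L+6+2Ld\le54Ld$ edges. ∎

### 4.2 Prompt Executions

A *checkpoint* is a push of the carrier from a waiting path into one of $z_0,\dots,z_3$. An execution is *prompt* as long as no payload exists at any checkpoint. A *round* begins whenever the carrier passes from $W_0$ to $z_0$.

**Lemma 4.2** *Under any selection rule, the following hold until promptness fails or $L$ rounds are complete.*

(a) *The carrier occupies one vertex, which holds no payload. It is discharged $O(L^2)$ times per round.*

(b) *The initial unit at each of $a_1,\dots,a_L$ is absorbed after two discharges. Every other payload unit moves whenever its vertex is discharged. It follows a simple path with at most three edges outside the spine and the drains, and it is absorbed after at most $7L+1$ moves.*

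(c) *Each round contains $L$ laps. In lap $j$, one discharge of $a_j$ puts a packet of $h$ units on each of $x_{L+\sigma},\dots,x_{L+K\sigma}$. These units move backward along $X$ to $z_2$, then to $b_j$, then through the reversed gates of $b_j$ in list order, then backward along $Y$, and then down the drain of $z_0$. Each makes at most $5L+2$ moves.*

(d) *Between a release of payload and the next checkpoint, the carrier traverses a whole waiting path. This path is $W_4$ for the payload of a lap, and one of $W_0,\dots,W_3$ otherwise.*

*Proof:* We trace the execution, using Lemma 2.1(3). We assume for now that the carrier never runs out, and that every arc other than a gate or a reversed gate has room for the flow we send through it. We check both assumptions at the end.

The first discharge of each $a_j$ raises its price to one. For $j\le L$, the second sends its unit to $v_{\rm last}$, which absorbs it.

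After these relabelings, every edge other than a supply edge has reduced cost $-1$ in one direction and $+1$ in the other. We say that it *points* in the former direction. Suppose the carrier reaches a vertex toward which all these incident edges point. The vertex is then relabeled. Its price rises by exactly two, because the reverse of the arc just used is residual, and so all these edges turn around. This is the link reversal of [8]. Every further relabeling will be of this kind. We shall always have $p(a_j)\le p(z_0)+1$, so supply arcs have reduced cost at least one and play no part.

The carrier moves from $a_{L+1}$ along $W_0$, relabeling each vertex, and reaches $z_0$. We claim that the following conditions hold at the start of round $r$.

- The vertices of $W_0$ have price $2r$, the other spine vertices have price $2r-2$, and the $a_j$ have price $2r-1$.
- Vertex $q_{i,j}$ has price $2\max\{0,r-1-j\}$.
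- The deficit of $q_{i,j}$ is zero for $j<r-1$ and intact for $j\ge r-1$, except that the deficit of $q_{0,r-1}$ may be reduced. If $r\ge2$, the spine has no deficits.
- The gates have their initial residual capacities.

These conditions hold for $r=1$. We divide round $r$ into stages $0,\dots,3$, where stage $i$ begins when the carrier first reaches $z_i$.

*The carrier in stage $i$.* All edges at $z_i$ outside its drain point toward it. The first $r-1$ edges of the drain point down and the rest point up. The carrier descends to $q_{i,r-1}$ and cancels its remaining deficit. It then climbs back, relabeling $q_{i,r-1},\dots,q_{i,0}$ in turn. Now the first $r$ drain edges point down.

Next the carrier moves forward along the spine. Each vertex it reaches in this stage has all its edges pointing inward. The vertex is relabeled, saturates its outgoing gates, and passes the carrier on. In each of stages 0, 1, and 2 this releases $Ld$ units of payload, after which the carrier traverses $W_{i+1}$.

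*The payload in stages 0, 1, and 2.* The units arrive at the $b_j$, at $z_2$, and at the $a_j$, respectively. They meet only vertices not yet relabeled in this round. At such vertices the outgoing gates, the forward spine arcs, and the arcs $(z_3,a_j)$ are inadmissible. A reversed gate is also inadmissible, since either the gate has not yet been used or its other end has been relabeled.

In round 1 the units are therefore absorbed at the $b_j$, at $z_2$, and at $v_{\rm last}$, respectively. In later rounds they travel as follows.

- In stage 0 they go backward along $B$ to $z_1$ and down its drain.
- In stage 1 they go down the drain of $z_2$.
- In stage 2 they go to $v_{\rm last}$, backward along $W_4$ to $z_3$, and down its drain.

In each case they are absorbed at $q_{i+1,r-1}$, whose deficit is $L^2\ge Ld$. The carrier reaches none of these routes before the next checkpoint.

*Stage 3.* After relabeling $v_{\rm last}$, the carrier returns along $W_4$ to $z_3$. The whole spine now has price $2r$, and all gates are saturated.

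For $j=1,\dots,L$, the carrier then makes lap $j$. It moves to $a_j$, which is relabeled and saturates its $K$ reversed gates. The carrier goes on to $v_{\rm last}$ and returns along $W_4$ to $z_3$, which is a checkpoint.

Consider the payload of this lap. Every gate leaving $X$ is saturated or leads to a vertex of price $2r+1$, so the payload moves backward to $z_2$. The earlier laps have saturated $(z_2,b_1),\dots,(z_2,b_{j-1})$. Hence the $d$ units exactly saturate $(z_2,b_j)$, and then the $d$ reversed gates from $b_j$ to $Y$. Forward spine arcs and gates leaving $B$ or $Y$ are inadmissible. So the units continue to $z_0$ and are absorbed at $q_{0,r}$.

After lap $L$, all gates have their initial residual capacities. The carrier relabels $a_{L+1}$ and the vertices of $W_0$, and it reaches $z_0$. The conditions now hold for round $r+1$, and statements (a)–(d) can be read from this description.

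It remains to check the two assumptions. The deficits at $q_{1,L},q_{2,L},q_{3,L}$ are untouched in the first $L$ rounds, and at most $L^2$ payload units exist at a time. Since excesses sum to zero, the carrier always has at least $2L^2$ units.

The carrier climbs a drain with no more flow than it brought down. Each backward use of an edge along $X$, $Y$, or $B$, by at most $L^2$ units per round, is preceded by its own forward passage of the carrier.

In round 1 the carrier takes at least $L^6$ units from $z_3$ to $v_{\rm last}$. From then on it has at most $5L^3$ units, which bounds the sum of the other deficits. The total flow sent back from $v_{\rm last}$ to $z_3$ is thus at most
$$L\bigl((L+1)5L^3+L^2\bigr)<L^6.$$
Finally, no arc of residual capacity $L^7$ receives more than $2L^6$ units. ∎

## 5 Lower Bounds for Refinement

In this section $n$ is sufficiently large and $n\le m\le n^2$. Put
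$$L=\lfloor n/120\rfloor,\qquad \rho=\lfloor\min\{m/n,\ L/2\}\rfloor=\Theta(m/n).$$
If $Kh\le\rho$, the network of Section 4 has at most $n$ vertices and at most $m$ arcs.

### 5.1 Pass Rules

**Theorem 5.1** *There is a network with at most $n$ vertices and $m$ arcs, costs in $\{0,\pm1,\pm2\}$, polynomially bounded integer capacities, and suitably ordered edge lists, on which the first call of refine from the zero circulation performs $\Omega(n^2m)$ discharges under every pass rule. In particular, FIFO refinement takes $\Theta(n^2m)$ time in the worst case.*

*Proof:* Take $K=\rho$ and $h=1$, so that $\sigma\ge2$.

Every payload unit takes part in at least one discharge in each pass after its release. The carrier takes part in at most one discharge per pass. Indeed, after a discharge it either stays where it is or enters a previously inactive vertex, and neither vertex is awaiting a discharge in the current pass. Since $5L+2<6L$ and $7L+1<8L$, Lemma 4.2 shows that all payload is absorbed before the next checkpoint. Thus the execution is prompt for $L$ rounds.

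Consider a lap. At the start of the pass after their release, its $K$ packets occupy pairwise nonadjacent vertices of $X$. Each packet moves to a vertex that was inactive when the pass began, so it moves exactly one step. The spacing is preserved, and the same happens in each of $L$ consecutive passes. The $L^2$ laps therefore account for at least $L^3K=\Omega(n^2m)$ discharges. The matching upper bound is in Lemma 2.1. ∎

### 5.2 The Random Rule

**Theorem 5.2** *There is a network of the kind described in Theorem 5.1 on which the first call of refine, under the random rule, performs $\Omega(\min\{n^2m,\ n^3m^{1/3}\})$ discharges in expectation. Hence the bound for refine in Theorem 3.3 is tight.*

*Proof:* Take $K=\lceil(\rho^2/L)^{1/3}\rceil$ and $h=\lfloor\rho/K\rfloor$. Then
$$h=\Theta(\min\{m/n,\ m^{1/3}\}),\qquad \sigma=\Omega(L^{2/3}),\qquad \tau^2\ge\frac{L^2K^2}{4\rho^2}\ge\frac L{4K}\ge\frac\sigma4 . \tag{2}$$

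The spine and the drains form a tree, so only polynomially many simple paths have at most three edges outside them. Let $\mathcal E$ be the event of Lemma 2.2 for these paths.

Suppose $\mathcal E$ holds. The carrier waits at most $1+\Delta$ for each of its $O(L^3)$ discharges, so everything described in Lemma 4.2 happens well before time $L^4$. A payload unit that makes $l$ moves is absorbed within time $l+\Delta$ of its release, and the initial units are absorbed by time $2+2\Delta$. The carrier needs time at least $|W_i|-\Delta$ to traverse $W_i$. Since $L-2>2\Delta$, the execution is prompt for $L$ rounds.

Suppose lap $j$ releases its packets at time $t$. Packet $k$ leaves $b_j$ within $\Delta$ of time $t+L+k\sigma+2$. Since $\sigma\ge4\Delta$, the packets leave $b_j$ in order, at least $\sigma/2$ apart. Packet $k$ therefore becomes a *batch* of $h$ single units at the vertices
$$y_{L+k},\ y_{L+\tau+k},\ \dots,\ y_{L+(h-1)\tau+k}. \tag{3}$$
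Successive laps release their packets at least $6L-\Delta$ apart. So on $\mathcal E$ there are $L^2K$ batches, created at times at least $\sigma/2$ apart.

We now estimate how long a batch stays spread out, without conditioning on $\mathcal E$. For $\beta\le L^2K$, let $s_\beta$ be the time of the $\beta$th discharge that pushes flow from $B$ to $Y$, or $\infty$ if there is none. This is a stopping time. At time $s_\beta$, place $h$ imaginary walkers on the vertices (3), where $1\le k\le K$ and $k\equiv\beta\pmod K$. A walker steps backward whenever the clock of its vertex rings, until it leaves $Y$.

Two neighboring walkers use different clocks until they meet or one leaves $Y$. Until then, their distance is a simple symmetric random walk of rate two, started at $\tau$. Put $\omega=\sigma/16$. By Kolmogorov's maximal inequality and (2), the probability that they meet on $Y$ within time $\omega$ is at most $2\omega/\tau^2\le1/2$.

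Let $Z_\beta$ be $h$ minus the number of neighboring pairs that so meet, with $Z_\beta=0$ if $s_\beta=\infty$. Since $Z_\beta\le h$,
$$\mathbf E[Z_\beta\mathbf 1_{\mathcal E}]\ge\frac h2\Pr[s_\beta<\infty]-h\,(1-\Pr[\mathcal E])=\Bigl(\frac12-o(1)\Bigr)h .$$

On $\mathcal E$, the walkers move exactly as the units of batch $\beta$ do, and none leaves $Y$ within time $\omega<L-\Delta$. Thus at least $Z_\beta$ vertices are active throughout $[s_\beta,s_\beta+\omega]$, and these intervals are disjoint. By (1),
$$\mathbf E\,N\ge L^2K\,\omega\,\Bigl(\frac12-o(1)\Bigr)h=\Omega(L^3h).$$
The theorem follows from (2). ∎

## 6 A Hard Network for Maximum Flow

For maximum flow we use a simpler construction, with many short paths in place of one long one.

**Theorem 6.1** *For large $n$ and $n\le m\le n^2$, there is a network with at most $n$ vertices and $m$ arcs, polynomially bounded integer capacities, and suitably ordered edge lists, on which the maximum flow algorithm with exact initial labels and the random rule performs $\Omega(n^{7/3}m^{1/3})$ discharges in expectation.*

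*Proof:* Put $L=\lfloor n/120\rfloor$, $\tau=\lceil(4L^2/m)^{1/3}\rceil$, and $K=\lfloor L/\tau^2\rfloor$. Then $\tau^3\le L$ and $\tau=\Theta((n^2/m)^{1/3})$.

*The network.* Take two copies of the following tree, with roots $z_0$ and $z_1$. Attached to the root are $K$ *trunks*, which are paths of $\tau^2$ vertices, and one waiting path of $L$ vertices. The far end of each trunk has $\tau$ children, called *ports* and numbered $1,\dots,\tau$. Attached to each port is a *stalk*, a path of $\tau$ vertices.

The tree edges and the edge $\{z_0,z_1\}$ have capacity $L^5$ in both directions. We add the following arcs, whose reverses have capacity zero:

- a *gate* of capacity one from each port of copy 0 to each port of copy 1 with the same number;
- a path $g_L,g_{L-1},\dots,g_0$ of arcs of capacity $L^5$, where $g_0$ is the sink;
- an arc $(z_{j\bmod2},g_j)$ of capacity $L^2$ for each $j$;
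- an arc of capacity $L^4$ from the source to $z_0$, which supplies the carrier.

There are at most $9L+4\le n$ vertices and at most $20L+6+2L^2/\tau^3\le m$ arcs.

A root lists its children first, with the waiting path last among them, then the other root, then its remaining edges. Any other tree vertex lists its gates, then its children, then its parent. Vertex $g_j$ lists $g_{j-1}$ first. The exact label of $g_j$ is $j$, and that of a vertex of depth $l$ in copy $i$ is $i+1+l$. Flow that reaches some $g_j$ runs to the sink without causing a relabeling.

*The execution.* We follow stages $r=0,\dots,L-2$. At the start of stage $r$, the carrier is at $z_i$, where $i=r\bmod2$, and the trees hold no payload. A vertex of depth $l$ has label $r+1+l$ in copy $i$ and $r+2+l$ in the other copy. The gate edges are residual only out of copy $i$, and the arcs from the roots to $g_0,\dots,g_{r-1}$ are saturated.

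The carrier saturates what remains of $(z_i,g_r)$ and then makes a depth-first tour of copy $i$. Each vertex is relabeled once, by two, when first reached. Each port then sends one unit through each of its $K$ gate edges. The tour ends with the waiting path, and the carrier crosses to the other root. It loses at most $2L^2$ units per stage, so it does not run out.

At a port of the other copy, each gate arc is either not residual or leads to a port already relabeled in this stage. Payload therefore moves to the parent, along the trunk to the root, and on to $g_{r+1}$. The last of these arcs has room for all $\tau K^2\le L^2$ units.

This description remains valid provided that the payload has left the trees when the carrier leaves the waiting path. A unit needs only $\tau^2+2\le L^{2/3}+2$ moves to leave them. So the proviso holds on the event $\mathcal E$ of Lemma 2.2 for the paths in the trees.

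*The count.* Fix a stage and a trunk of the receiving copy. The trunk receives $M=K\tau$ units, one from each sending port. Let $t_\mu$ be the release time of the $\mu$th unit, taken to be infinite if the proviso has failed earlier. For finite $t_\mu$ let $e_\mu=\theta(P_\mu,t_\mu)$, where $P_\mu$ is the receiving port followed by the trunk. On $\mathcal E$, the unit leaves the trunk at time $e_\mu$. The transit time $e_\mu-t_\mu$ has mean and variance $\tau^2+1$.

Between $t_\mu$ and $t_{\mu+j}$ the carrier traverses $j$ stalks. The gap is therefore at least a sum of $j\tau$ independent exponential variables, and it is below $j\tau/2$ with probability at most $e^{-j\tau/8}$. If the gap is at least $j\tau/2$ and $e_\mu=e_{\mu+j}$, then one of the two transit times differs from its mean by at least $j\tau/4$. By Chebyshev's inequality,
$$\Pr[\mathcal E\text{ and }e_\mu=e_{\mu+j}]\le e^{-j/8}+64/j^2 .$$

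On $\mathcal E$, let $F$ be the number of distinct values $e_\mu$, and let $G$ be the number of ordered pairs $(\mu,\nu)$ with $e_\mu=e_\nu$. Off $\mathcal E$, let $F=G=0$. The last inequality gives $\mathbf E\,G=O(M)$. Two applications of the Cauchy–Schwarz inequality give first $FG\ge M^2$ on $\mathcal E$, and then
$$\mathbf E\,F\cdot\mathbf E\,G\ge(M\Pr[\mathcal E])^2.$$
Hence $\mathbf E\,F=\Omega(M)$.

Units that are discharged together on a trunk stay together, so each vertex of the trunk is discharged at least $F$ times in the stage. Summing over stages and trunks,
$$\mathbf E\,N=\Omega(L\cdot K\cdot M\cdot\tau^2)=\Omega(L^3/\tau)=\Omega(n^{7/3}m^{1/3}).\qquad∎$$

## 7 Remarks

For integer costs of absolute value at most $C$, the cost-scaling method calls *refine* $O(\log(nC))$ times [11]. Theorem 3.3 therefore bounds its expected time under the random rule by $O(n^3m^{1/3}\log(nC))$. Our lower bounds concern the first call only. We do not know whether one network can be equally hard in every call.

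The hard networks depend on the order of the edge lists, and we have not analyzed them under the global price updates and other heuristics of practical codes [9,12]. It would be interesting to know whether those heuristics, or randomly ordered lists, change the exponents. For maximum flow, a factor of $(\log n)^{2/3}$ separates Theorems 3.3 and 6.1. An $O(n^2)$ bound on the expected duration would remove it.

The term $\tau^2$ in Lemma 3.1 is the time for a random walk to close a gap of $\tau$. Heavy-tailed delays should close gaps faster. This raises the question of which delay distribution is best for vertices that act independently, and of how close it can come to the $O(n^3)$ bound of the wave rule.

## References

[1] R. K. Ahuja, T. L. Magnanti, and J. B. Orlin. *Network Flows: Theory, Algorithms, and Applications.* Prentice Hall, 1993.

[2] D. P. Bertsekas. *Distributed Asynchronous Relaxation Methods for Linear Network Flow Problems.* Technical report, Laboratory for Information and Decision Systems, M.I.T., 1986.

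[3] M. Bramson and D. Griffeath. Asymptotics for interacting particle systems on $Z^d$. *Z. Wahrsch. Verw. Gebiete*, 53:183–196, 1980.

[4] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. *J. ACM*, 72(3), 2025.

[5] J. Cheriyan and T. Hagerup. A randomized maximum-flow algorithm. *SIAM J. Comput.*, 24:203–226, 1995.

[6] J. Cheriyan and S. N. Maheshwari. Analysis of preflow push algorithms for maximum network flow. *SIAM J. Comput.*, 18:1057–1086, 1989.

[7] C. R. Doering and D. ben-Avraham. Diffusion-limited coagulation in the presence of particle input: exact results in one dimension. *Phys. Rev. Lett.*, 62:2563–2566, 1989.

[8] E. M. Gafni and D. P. Bertsekas. Distributed algorithms for generating loop-free routes in networks with frequently changing topology. *IEEE Trans. Commun.*, 29:11–18, 1981.

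[9] A. V. Goldberg. An efficient implementation of a scaling minimum-cost flow algorithm. *J. Algorithms*, 22:1–29, 1997.

[10] A. V. Goldberg and R. E. Tarjan. A new approach to the maximum-flow problem. *J. ACM*, 35:921–940, 1988.

[11] A. V. Goldberg and R. E. Tarjan. *Finding Minimum-Cost Circulations by Successive Approximation.* Technical Report CS-TR-106-87, Princeton University, 1987. Journal version: *Math. Oper. Res.*, 15:430–466, 1990. Section numbers refer to the report.

[12] Z. Király and P. Kovács. Efficient implementations of minimum-cost flow algorithms. arXiv:1207.6381, 2012.

[13] E. Schätzle, S. Meierhans, R. Kyng, and M. Probst Gutenberg. A practical combinatorial interior point method for minimum-cost flow. arXiv:2610.18328, 2026.

[14] D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *J. Comput. System Sci.*, 26:362–391, 1983.

[15] N. Zadeh. Theoretical efficiency of the Edmonds-Karp algorithm for computing maximal flows. *J. ACM*, 19:184–192, 1972.

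[16] Maximum flow and minimum-cost flow in near-linear time. arXiv:2612.21496, 2026.
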